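# ON THE SELECTION OF REGRESSION VARIABLES BY BIC: AN EXACT CRITERION FOR NONRANDOM DESIGNS AND ERRORS WITH POWER TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a fixed number of nonrandom regressors and i.i.d. centered errors with a moment of order greater than two and a dominatedly varying tail, such as a Student tail. For every design of full rank we give three explicit conditions which together are necessary and sufficient for the BIC method to be strongly consistent at all coefficient vectors. The criterion holds for any error law with such a moment under an additional leverage condition. We also prove strong consistency for $O(T^\kappa)$ candidate variables, $\kappa<1/2$, where $T$ is the sample size, given a fixed true model and conditions on leverage, growth and identifiability.

## § 1. Introduction

Consider the model

$$y(t)=\alpha_1x_1(t)+\cdots+\alpha_Px_P(t)+\varepsilon_t,\qquad t=1,\dots,T. \tag{1.1}$$

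The regressors are nonrandom, and the errors form one i.i.d. sequence with mean zero and variance $0<\sigma^2<\infty$. We wish to estimate $I=\{i:\alpha_i\ne0\}$, which has $p\ge0$ elements. The number of candidates $P=P_T$ may be nondecreasing in $T$, but $I$ and its coefficients stay fixed. Write $[P]=\{1,\dots,P\}$. We assume that the design matrix $X_T$ has full column rank for $T\ge T_0\ge3$, and that $I\subseteq[P_{T_0}]$. Let $\lambda_T$ be the least eigenvalue of $X_T'X_T$, and let $c_{ii}(T)$ be the diagonal elements of $(X_T'X_T)^{-1}$.

For a sequence $z$ put $z^T=(z_1,\dots,z_T,0,0,\dots)$. Let $\Pi_T(J)$ be the orthogonal projection on the span of $x_j^T$, $j\in J$, and put $\Pi_T=\Pi_T([P_T])$. With $e_t$ the $t$-th unit vector, the leverages are

$$h_{t,T}=\|\Pi_Te_t\|^2,\qquad h_t=h_{t,t},\qquad h_t^J=\|\Pi_t(J)e_t\|^2 .$$

Thus $h_t$ is the leverage of observation $t$ at the time it is made. The BIC method minimizes

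$$\mathrm{BIC}(J)=\log S(J)+|J|T^{-1}\log T,\qquad S(J)=\|y^T-\Pi_T(J)y\|^2, \tag{1.2}$$

over all $J\subseteq[P]$. The backward method $\mathrm{BIC}_2$ minimizes it only along the chain $[P]=N_P\supset\cdots\supset N_0=\emptyset$, in which each step deletes the variable whose removal increases $S$ least. Ties are broken arbitrarily.

For fixed $P$, An and Gu [1] used the law of the iterated logarithm of [12] to prove that both methods are strongly consistent under five assumptions:

- (a) $X_T'X_T$, normalized to unit diagonal, has a positive definite limit;
- (b) $\min_i\|x_i^T\|^2/\log T\to\infty$;
- (c) $\log\log\max_i\|x_i^T\|^2=O(\log T)$;
- (d) $\max_{t\le T}x_i^2(t)=O\{\|x_i^T\|^2(\log\|x_i^T\|^2)^{-\rho}\}$ for all $i$ and $\rho>0$;
- (e) $E\varepsilon_1^4<\infty$.

They left open the case of increasing $P$. Other sufficient conditions for criteria of this type were given in [14] and, for stochastic regressors, in [13], [17]. The necessary and sufficient conditions of [3] concern a different regime, with a number of responses proportional to $T$. For normal errors and $P=O(T^\kappa)$, $\kappa<1/2$, BIC is consistent in probability under identifiability conditions (see [5], [10]). With finitely many moments, the conditions of [10] allow BIC only a power of $\log T$ candidates. Modified criteria are treated in [2], [15].

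Our main result, Theorem 1, identifies all the designs for which BIC is strongly consistent at every $\alpha$, when $P$ is fixed and the errors have a dominatedly varying tail and a moment of order greater than two. The conditions are $\lambda_T/\log T\to\infty$ and the convergence of two series in $h_t$. No restriction on collinearity or growth is imposed beforehand. We know of no earlier characterization of this kind. The second part of Theorem 1 covers other error laws under a leverage condition and contains the main theorem of [1]. Theorems 2 and 3 give sufficient conditions for increasing $P$ and for $\mathrm{BIC}_2$.

Several ideas are borrowed. One of our series has the form of the Kolmogorov–Erdős–Feller test [8], and our leverage condition is related to the series condition of Wittmann [18]. The orthogonal increments behind (2.12) are those of Lai, Robbins and Wei [11]. Lemma 1 uses an inequality of Delyon [6], and Lemma 2 uses a truncation familiar from self-normalized sums (see [9]).

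The theorems are proved in § 2. In § 3 we compare them with [1] and examine their limits.

## § 2. The Consistency of the BIC Methods

**Definition.** A method is *consistent* if, almost surely, it selects $I$ for all large $T$.

For fixed $P$ our three conditions are

$$\lambda_T/\log T\to\infty, \tag{2.1}$$

$$\sum_t\Pr(h_t\varepsilon_1^2>\log t)<\infty, \tag{2.2}$$

$$\sum_t h_t\Big(\frac{\log t}{t}\Big)^{1/2}<\infty. \tag{2.3}$$

The error tail is *dominatedly varying* if $\Pr(|\varepsilon_1|>x)\le C\Pr(|\varepsilon_1|>2x)$ for all $x>0$. Every regularly varying tail has this property.

For general errors and general $P_T$, put

$$\ell_T=1+\log P_T,\qquad a_t=\sup_{T\ge T_0}h_{t,T}\,\ell_T^2/\log T .$$

Our leverage condition is that all $a_t$ are finite and, for some $C,r>0$,

$$\nu(s):=\sum_t\Pr(a_t\varepsilon_1^2>s)\le Cs^{-r},\qquad 0<s\le1. \tag{2.4}$$

By Markov's inequality, it holds if $E|\varepsilon_1|^q<\infty$ and $\sum a_t^{q/2}<\infty$ for some $q\ge2$. For fixed $P$ and $t\ge T_0$, (2.6) below gives $a_t=(1+\log P)^2h_t/\log t$. So (2.4) is then a quantitative form of (2.2).

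**Theorem 1.** Let $P$ be fixed and $E|\varepsilon_1|^q<\infty$ for some $q>2$.

(i) If the error tail is dominatedly varying, the BIC method is consistent for every $\alpha\in\mathbb R^P$ if and only if (2.1), (2.2) and (2.3) hold.

(ii) If (2.4) holds, then, whatever the form of the tail, the BIC method is consistent for every $\alpha\in\mathbb R^P$ if and only if (2.1) and (2.3) hold.

The proof needs four lemmas, the first three of which allow $P_T$ to increase. By rescaling we take $\sigma=1$. "Eventually" means almost surely from some index on. The constants $C,c>0$ do not depend on $T$ or on the parameter $L$ used below.

We measure the size of the design by

$$G_T=1+\max_{\emptyset\ne J\subseteq[P_T]}\frac1{|J|}\sum_{T_0\le t\le T,\ J\subseteq[P_t]}h_t^J,\qquad \kappa=\limsup_{T\to\infty}\frac{\log(P_TG_T)}{\log T}. \tag{2.5}$$

Always $\kappa\le2$, and $\kappa\le1$ if $P$ is fixed.

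If $T\le U$ and $u$ is in the range of $\Pi_U(J)$, then $u^T$ is in the range of $\Pi_T(J)$. Hence

$$\|\Pi_U(J)z^T\|\le\|\Pi_T(J)z\|. \tag{2.6}$$

Let $V_t(J)$ be the Gram matrix of the columns in $J$ at time $t$. Then $\det V_{t-1}(J)=(1-h_t^J)\det V_t(J)$. Suppose that $V_T(J)$ is nonsingular and $\sum_{T<t\le U}h_t^J\le\gamma<1$. The eigenvalues of $V_U(J)^{-1}V_T(J)$ lie in $[0,1]$ and have product at least $1-\gamma$, so $V_T(J)\ge(1-\gamma)V_U(J)$. Thus, for $u$ as above,

$$(1-\gamma)\|\Pi_T(J)z\|^2\le\|\Pi_U(J)z^T\|^2,\qquad \|u-u^T\|^2\le\gamma\|u\|^2. \tag{2.7}$$

We use three known results. In (A) and (B), $\Sigma$ is a finite sum of independent centered variables bounded by $M$, and $\operatorname{Var}\Sigma\le v$.

**(A)** (Bennett and Bernstein, see [4].) For $x>0$, $\Pr(|\Sigma|>x)$ is at most $2\{ev/(xM)\}^{x/M}$, and at most $2\exp\{-x^2/(2v+xM)\}$.

**(B)** (Feller [7].) If $\operatorname{Var}\Sigma=v$, $x\ge\sqrt v$, and $x^3M/v^2$ is below a small absolute constant, then $\Pr(\Sigma>x)$ lies between two positive absolute multiples of $(\sqrt v/x)e^{-x^2/(2v)}$. The upper bound persists if $\operatorname{Var}\Sigma\le v$, as one sees by adding small independent symmetric summands.

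**(C)** (Tropp [16, Theorem 1.1].) Suppose that independent nonnegative definite $d\times d$ matrices have norms at most $M$, and that the sum of their means has norm at most $v$. Then the norm of their sum exceeds $\omega\ge v$ with probability at most $d\exp\{-(\omega\log(\omega/v)-\omega+v)/M\}$.

We apply (C) with $d=P_T$ to the matrices $z_t^2(\Pi_Te_t)(\Pi_Te_t)'$. These have norms $h_{t,T}z_t^2$, and their sum has norm

$$W_T(z)=\max\Big\{\sum_tu_t^2z_t^2:\ \Pi_Tu=u,\ \|u\|=1\Big\}.$$

For $K\supseteq I$ put $k(K)=\max(1,|K|-p)$.

**Lemma 1.** For $\theta>2\kappa$ there are $b>0$ and $\rho\in(1,2]$ with the following property. Let $L$ be large and $\mathcal T\subseteq\{T:L\le\log T<\rho L\}$. Let the $z_t$ be independent and centered, with $Ez_t^2\le1$ and $h_{t,T}z_t^2\le b/L$ for $T\in\mathcal T$. Then, with probability at least $1-Ce^{-cL}$,

$$\|\Pi_T(K)z\|^2\le\theta k(K)L\quad\text{for all }T\in\mathcal T,\ I\subseteq K\subseteq[P_T].$$

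*Proof.* Choose $\gamma\in(0,1/2)$ and $\rho$ so that $\theta_1:=\theta(1-\gamma)^3/\{2(1+\gamma)\}>\kappa\rho$, and put $b=\gamma^2/15$. Let $\mathcal W$ be the event that $W_T(z)\le1+\gamma$ for all $T\in\mathcal T$. By (C),

$$\Pr(\mathcal W^c)\le e^{4L}e^{-\gamma^2L/(3b)}=e^{-L}.$$

For real $x$ we have $e^{x-x^2/6}\le1+x+x^2/3$. Indeed, the logarithm of the right side divided by the left has derivative $x^3/(9+9x+3x^2)$. Consequently

$$\exp\sum_{t\le T}\{\lambda u_tz_t-\lambda^2u_t^2(z_t^2/6+1/3)\}$$

is a supermartingale in $T$. Let $u$ be a unit vector in the range of $\Pi_U$, $U\in\mathcal T$. The maximal inequality with $\lambda=x/(1+\gamma)$ gives, for $x>0$,

$$\Pr\Big(\max_{T\le U}\langle u,z^T\rangle>x,\ \mathcal W\Big)\le e^{-x^2/\{2(1+\gamma)\}}. \tag{2.8}$$

Let $P,G$ denote $P_T,G_T$ at the last time of $\mathcal T$. Fix $K\ne\emptyset$. Group the times $T\in\mathcal T$ with $K\subseteq[P_T]$ by the integer part of $\gamma^{-1}\sum h_t^K$, the sum being that in (2.5). There are at most $1+|K|G/\gamma$ groups.

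For a group with last time $U$, take a $\gamma$-net, with at most $(3/\gamma)^{|K|}$ points, of the unit sphere in the range of $\Pi_U(K)$. If the asserted bound fails at a time $T$ of this group, (2.7) gives a point $u$ of the net with $\langle u,z^T\rangle>\{(1-\gamma)^3\theta k(K)L\}^{1/2}$. At most $2P^k$ sets have $k(K)=k$. By (2.8), the probability of failure on $\mathcal W$ is at most

$$\sum_{k\ge1}2P^k\{1+(p+k)G/\gamma\}(3/\gamma)^{p+k}e^{-\theta_1kL}\le\sum_{k\ge1}(CPGe^{-\theta_1L})^k.$$

Since $PG\le e^{(\kappa\rho+o(1))L}$, the lemma follows. ∎

**Lemma 2.** For $\delta,R>0$ there are $\eta,s_1>0$ with the following property. Let $L$ be large, and let the $\zeta_t$ be independent, with

$$E\zeta_t^2\le2,\qquad a_t\zeta_t^2\le s_1,\qquad \sum_t\Pr(\zeta_t\ne0)\le L^R.$$

Put $\mathcal T=\{T:L\le\log T<2L,\ \ell_T\le\eta L\}$ and

$$\mathcal N_T(z)=\max_{\emptyset\ne J\subseteq[P_T]}|J|^{-1/2}\|\Pi_T(J)z\|,\qquad \mathcal N=\max_{T\in\mathcal T}\mathcal N_T .$$

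Then $\Pr\{\mathcal N(\zeta-E\zeta)>\delta\sqrt L\}\le C/L$.

*Proof.* The seminorm $\mathcal N$ is a supremum of linear forms, each having variance at most 2 at $\zeta$. Let $\zeta'$ be an independent copy of $\zeta$, and let $\xi_t=\pm\zeta_t$ with independent fair signs. Apply Chebyshev's inequality, given $\zeta$, to a maximizing form evaluated at $\zeta'-E\zeta$. This bounds the probability in question by

$$2\Pr\{\mathcal N(\zeta-\zeta')>\delta\sqrt L/2\}\le4\Pr\{\mathcal N(\xi)>\delta\sqrt L/4\}.$$

Put $D=R+4$ and define $\delta_1$ by $5\sqrt{D\delta_1}=\delta/4$. Take $s_1=\delta_1/(2D)$ and $\eta=\delta_1/(2e^2)$.

Fix $T\in\mathcal T$, and write $\ell=\ell_T$, $\omega=\delta_1L/\ell$, $\beta=(2e/\omega)^\ell$. Then $\beta\le e^{-\ell}\le1/P_T$. Also $\beta$ decreases in $\ell\in[1,\eta L]$, so $\beta\le C/L$. Since $h_{t,T}\xi_t^2\le2s_1L/\ell^2=\omega/(D\ell)$, (C) yields

$$\Pr\{W_T(\xi)>\omega\}\le P_T\beta^D.$$

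Let $|J|=k$, let $u$ be a unit vector in the range of $\Pi_T(J)$, and put $x=\sqrt{D\delta_1kL}$ and $M=\omega/x$. If $W_T(\xi)\le\omega$, the terms with $|u_t\xi_t|>M$ contribute at most $\omega/M=x$ to $|\langle u,\xi\rangle|$. The truncated terms $u_t\xi_t1(|u_t\xi_t|\le M)$ are independent and symmetric. By (A), their sum exceeds $x$ in modulus with probability at most $2\beta^{Dk}$. Using $1/2$-nets with at most $5^k$ points, we obtain

$$\Pr\{\mathcal N_T(\xi)>4\sqrt{D\delta_1L}\}\le P_T\beta^D+2\sum_{k\ge1}(5P_T\beta^D)^k\le CP_T^{-2}L^{-R-1}.$$

The set $\mathcal T$ is an interval. If $P_T=P_{T-1}$, (2.6) gives $\mathcal N_T(\xi)\le\mathcal N_{T-1}(\xi)+h_T^{1/2}|\xi_T|$, and the last term is at most $\sqrt{D\delta_1L}$. Consider the first $T\in\mathcal T$ with $\mathcal N_T(\xi)>5\sqrt{D\delta_1L}$. Either it is the first time in $\mathcal T$ with its value of $P_T$, or both $\xi_T\ne0$ and $\mathcal N_{T-1}(\xi)>4\sqrt{D\delta_1L}$. For each fixed $T$ the last two events are independent. Summing over $T$ gives the bound $CL^{-R-1}(\sum_{j\ge1}j^{-2}+L^R)\le C/L$. ∎

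We now split the errors at a level $s>0$. Put

$$A_t=\{a_t\varepsilon_t^2\le s\},\quad m_t=E(\varepsilon_t\mid A_t),\quad z_t=(\varepsilon_t-m_t)1_{A_t},\quad w_t=\varepsilon_t-z_t,$$

with $m_t=0$ if $\Pr(A_t)=0$. Conditioning on $A_t$ cannot increase the mean of $\varepsilon_t^2$. So the $z_t$ are independent and centered with variance at most 1, both unconditionally and given all the pairs $(1_{A_t},w_t)$. Moreover

$$|m_t|\le1,\qquad a_tm_t^2\le s,\qquad a_tz_t^2\le4s,\qquad m_t^2\le4\Pr(A_t^c). \tag{2.9}$$

The last bound follows from $m_t\Pr(A_t)=-E\varepsilon_t1_{A_t^c}$ if $\Pr(A_t)\ge1/2$, and from the first bound otherwise.

**Lemma 3.** Under (2.4),

$$\limsup_{T\to\infty}\ \max_{I\subseteq K\subseteq[P_T]}\frac{\|\Pi_T(K)\varepsilon\|^2}{k(K)\log T}\le2\kappa\quad\text{a.s.} \tag{2.10}$$

In particular, if $P$ is fixed, $\|\Pi_T\varepsilon\|^2\le3P\log T$ eventually. In that case the splitting at level $L^{-5}$, with $L=2^n$, also satisfies

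$$\max_{L\le\log T<2L}\|\Pi_Tw\|=o(\sqrt L)\quad\text{a.s.} \tag{2.11}$$

*Proof.* Fix $\theta>2\kappa$ and $\delta>0$. Take $b,\rho$ from Lemma 1, and $\eta,s_1$ from Lemma 2 with $R=5r+1$. Put $s_0=\min(s_1/4,b\eta^2/8)$. For a level $s\le s_0$ define

$$\zeta_t=(\varepsilon_t-m_t)1(s<a_t\varepsilon_t^2\le s_0),\qquad \zeta_t^*=(\varepsilon_t-m_t)1(a_t\varepsilon_t^2>s_0).$$

Since $w=m+\zeta+\zeta^*$ has mean zero, $w=(\zeta-E\zeta)+(\zeta^*-E\zeta^*)$. Almost surely only finitely many $t$ have $a_t\varepsilon_t^2>s_0$, and $\|E\zeta^*\|^2\le2\nu(s_0)$. Hence $\|\zeta^*-E\zeta^*\|$ has an a.s. finite bound that does not depend on $s$.

Consider the block $L\le\log T<\rho L$, with $L=\rho^n$.

For the times with $\ell_T>\eta L$, use $s=s_0$. Then $\zeta=0$ and $h_{t,T}z_t^2\le8s_0/(\eta^2L)\le b/L$, so Lemma 1 applies.

For the other times use $s=L^{-5}$. Then $h_{t,T}z_t^2\le8L^{-4}$ and $\sum\Pr(\zeta_t\ne0)\le\nu(L^{-5})\le L^R$, so both lemmas apply for large $L$.

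The exceptional probabilities are summable in $n$. Therefore eventually, uniformly in $K$,

$$\|\Pi_T(K)\varepsilon\|\le\sqrt{\theta k(K)L}+\delta\sqrt{|K|L}+O(1).$$

As $|K|\le(p+1)k(K)$, letting $\theta\downarrow2\kappa$ and $\delta\downarrow0$ gives (2.10). For fixed $P$ we have $\ell_T\le\eta L$ whenever $L$ is large. The same decomposition and Lemma 2, now with $L=2^n$, give (2.11). ∎

Let $P$ be fixed, $J\subset[P]$, $j\in[P]\setminus J$ and $K=J\cup\{j\}$. For $T\ge T_0$ put

$$\tilde x_T=x_j^T-\Pi_T(J)x_j,\qquad u_T=\tilde x_T/\|\tilde x_T\|,\qquad \tau_T=\log\|\tilde x_T\|^2,\qquad Z_T=\langle u_T,\varepsilon\rangle .$$

For $T\le U$ we have $\langle\tilde x_T,\tilde x_U\rangle=\|\tilde x_T\|^2$. So $\tau_T$ is nondecreasing, and

$$\langle u_T,u_U\rangle=e^{-|\tau_T-\tau_U|/2}. \tag{2.12}$$

Suppose the numbers $\tau_{T_i}$ are at mutual distances at least $d$, where $0<d\le1$. The Gram matrix of the $u_{T_i}$ then has row sums at most $5/d$. Hence, for every vector $g$,

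$$\sum_i\langle u_{T_i},g\rangle^2\le5d^{-1}\|g\|^2. \tag{2.13}$$

**Lemma 4.** Assume the hypotheses of Theorem 1(ii). If (2.3) holds, then for every pair $(J,j)$, $Z_T^2\le\log T-1$ eventually. If (2.3) fails, then for some pair, $Z_T^2\ge\log T+1$ infinitely often a.s.

*Proof.* Suppose first that (2.3) holds. Work in the block $L\le\log T<2L$, $L=2^n$, and split at level $L^{-5}$. By (2.9), each summand of $\langle u_T,z\rangle$ is bounded by $3L^{-2}$. Call $T$ *disturbed* if $|\langle u_T,w\rangle|>1/L$.

*Step 1: disturbed times.* Let $\mathcal B$ be the set of $t<e^{2L}$ for which $A_t$ fails. By (2.4) and Markov's inequality, $|\mathcal B|\le L^{5r+1}$ eventually. For $t\le T$, the vector $u_T^t$ is in the range of $\Pi_t$, so $\langle u_T,e_t\rangle=\langle u_T,\Pi_te_t\rangle$. Therefore

$$|\langle u_T,w\rangle|\le\sum_{g\in\mathcal V}|\langle u_T,g\rangle|,$$

where the family $\mathcal V$ consists of $m$ and the vectors $(\varepsilon_t-m_t)\Pi_te_t$, $t\in\mathcal B$. By (2.9), $\|m\|^2\le4\nu(L^{-5})$. The other vectors eventually have norms at most $L$, because (2.4) implies $h_t\varepsilon_t^2\le\log t$ eventually.

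Condition on all $(1_{A_t},w_t)$, and suppose that these bounds on $|\mathcal B|$ and the norms hold. Choose a maximal set $\mathcal D$ of disturbed times whose $\tau$-values are at least $L^{-2}$ apart. By (2.13) and the Cauchy–Schwarz inequality,

$$|\mathcal D|L^{-2}\le5L^2|\mathcal V|\sum_{g\in\mathcal V}\|g\|^2,$$

so $|\mathcal D|\le L^C$. By (2.12), each disturbed $T$ has some $U\in\mathcal D$ with $\|u_T-u_U\|^2\le L^{-2}$. Bernstein's inequality gives, conditionally,

$$\Pr\{|\langle u_U,z\rangle|>\sqrt L/4\}\le2e^{-L/40},\qquad \Pr\{|\langle u_T-u_U,z\rangle|>1\}\le2e^{-L^2/8}.$$

There are at most $L^C$ events of the first kind and $e^{2L}$ of the second, so the total is summable in $n$. With (2.11) we conclude that eventually $|Z_T|\le\sqrt L/2$ at all disturbed times.

*Step 2: the other times.* It suffices to prove that $\langle u_T,z\rangle^2\le\log T-2$ throughout the block, eventually. By Lemma 3, $\|\Pi_Tz\|^2\le7PL$ throughout the block, eventually.

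Divide the block into cells on which both $i=\lfloor\log T\rfloor$ and $\lfloor L\sum_{t\le T}h_t\rfloor$ are constant. Let $U$ be the last time in the cell of $T$. By (2.6), and (2.7) with $\gamma=1/L$, eventually

$$\begin{aligned}\langle u_T,z\rangle^2&=\|\Pi_T(K)z\|^2-\|\Pi_T(J)z\|^2\\&\le\|\Pi_U(K)z^T\|^2+7P-\|\Pi_U(J)z^T\|^2=\langle u_U,z^T\rangle^2+7P.\end{aligned}$$

The quantities $\langle u_U,z^T\rangle$ are partial sums of independent variables. By (2.7), their increment over the cell has variance at most $1/L$. Put $x^2=i-2-7P$. Ottaviani's inequality and (B) give

$$\Pr\Big\{\max_{T\text{ in the cell}}|\langle u_U,z^T\rangle|>x\Big\}\le2\Pr\{|\langle u_U,z\rangle|>x-\sqrt{2/L}\}\le CL^{-1/2}e^{-i/2}.$$

For given $i$ there are at most $2+L\sum_{\lfloor\log t\rfloor=i}h_t$ cells. The total probability for the block is thus at most

$$Ce^{-L/2}+C\sum_{L\le\log t<2L}h_t(t^{-1}\log t)^{1/2}.$$

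This is summable in $n$ by (2.3), and the first assertion follows.

*Step 3: choice of disjoint intervals.* Suppose now that (2.3) fails. Put $d_t=\tau_t-\tau_{t-1}$ for $t>T_0$. We have $e^{\tau_t}=\det V_t(K)/\det V_t(J)$. So the values of $d_t$ for the $P$ pairs $([j-1],j)$ add up to $-\log(1-h_t)\ge h_t$. For one of these pairs, fixed from now on,

$$\sum_t\min(d_t,1)(t^{-1}\log t)^{1/2}=\infty. \tag{2.14}$$

Let $L$ now run through all large integers. Put $E_L=\{t:L\le\log t<L+1\}$, and split at level $L^{-5}$. Let $B=5+2/(q-2)$, and remove from $E_L$ the times with $a_t>L^{-B}$. Their number is at most $\nu(L^{-B}/2)/\Pr(\varepsilon_1^2>1/2)\le L^C$. At the remaining times $h_t\le2L^{-4}$, and

$$d_t\le1/L,\qquad E\varepsilon_t^21_{A_t^c}\le E\varepsilon_1^21(\varepsilon_1^2>L^{B-5})\le C/L. \tag{2.15}$$

Cut each remaining run of consecutive times into intervals $(U,U']$ with $L^4\le\tau_{U'}-\tau_U\le L^4+1$, discarding a final piece with smaller increase. Discard also the intervals on which $\sum\Pr(A_t^c)>L^{-2}$; there are at most $L^2\nu(L^{-5})$ of them. If $n_L$ intervals are kept, then

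$$\sum_{t\in E_L}\min(d_t,1)\le(L^4+1)n_L+L^C.$$

With $\pi_L=L^{-1/2}e^{-L/2}$, (2.14) therefore gives

$$\sum_Ln_LL^5\pi_L=\infty. \tag{2.16}$$

*Step 4: a lower bound on each interval.* In a kept interval $(U,U']$, choose between $L^5/3$ and $2L^5$ times $T_1<T_2<\cdots$ with consecutive $\tau$-gaps in $[1/L,2/L]$. This is possible by (2.15). Since $u_{T_i}^U=\Pi_Uu_{T_i}$, applying (2.13) to an orthonormal basis of the range of $\Pi_U$ gives $\sum_i\|u_{T_i}^U\|^2\le5PL$.

Retain the indices $i$ with $\|u_{T_i}^U\|^2\le L^{-3}$; at least $L^5/4$ remain. The vectors $g_i=u_{T_i}-u_{T_i}^U$ are supported in $(U,U']$. By Lemma 3, eventually

$$|Z_{T_i}-\langle g_i,\varepsilon\rangle|\le L^{-3/2}\|\Pi_U\varepsilon\|\le C/L. \tag{2.17}$$

Let $F$ be the event that $\langle g_i,\varepsilon\rangle>\sqrt{L+3}$ for some retained $i$. Condition on the occurrence of all $A_t$, $U<t\le U'$, which has probability at least $1-L^{-2}$. Then $\langle g_i,\varepsilon\rangle$ differs from $\Sigma_i=\langle g_i,z\rangle$ by at most $2/L$, by (2.9). By (2.9) and (2.15), $\operatorname{Var}\Sigma_i=1-O(1/L)$. Thus, for $x=\sqrt{L+3}+2/L$, (B) gives

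$$\Pr(\Sigma_i>x)\ge c\pi_L.$$

The vector $g_i+g_k$ is a restriction of $u_{T_i}+u_{T_k}$. By (2.12), $(\Sigma_i+\Sigma_k)/2$ therefore has variance at most $v=(1+e^{-|i-k|/(2L)})/2$. Since $1/v\ge1+c\min(|i-k|/L,1)$, (B) also gives

$$\Pr(\Sigma_i>x,\ \Sigma_k>x)\le C\pi_Le^{-c\min(|i-k|,L)}.$$

The number of $i$ with $\Sigma_i>x$ thus has mean at least $cL^5\pi_L$ and second moment at most $CL^5\pi_L$. By the Cauchy–Schwarz inequality it is positive with probability at least $cL^5\pi_L$. Removing the conditioning, $\Pr(F)\ge cL^5\pi_L$.

The events $F$ of different intervals are independent. By (2.16), infinitely many occur a.s. Since $\log T_i<L+1$, (2.17) completes the proof. ∎

*Proof of Theorem 1.* We first draw two consequences of consistency for every $\alpha$, without using (2.4).

Suppose (2.1) fails. Then $c_{ii}(T)\ge b/\log T$ along a subsequence, for some $i$ and $b>0$. Take $\alpha$ with no zero coordinate and $\alpha_i^2\le b/16$. We have

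$$S([P]\setminus\{i\})-S([P])=\hat\alpha_i^2/c_{ii}(T),$$

where the least squares estimate $\hat\alpha_i$ has mean $\alpha_i$ and variance $c_{ii}(T)$. Along the subsequence, this difference is at most $(\log T)/4$ with probability tending to one. Also $S([P])/T\to1$ in probability. So BIC prefers $[P]\setminus\{i\}$ to $I=[P]$ with probability tending to one along the subsequence. Hence (2.1) is necessary.

Next take $\alpha=0$. The inequality $\mathrm{BIC}(\emptyset)\le\mathrm{BIC}([P])$ gives, eventually,

$$\|\Pi_T\varepsilon\|^2\le\|\varepsilon^T\|^2PT^{-1}\log T\le2P\log T.$$

By (2.6), $h_T^{1/2}|\varepsilon_T|\le\|\Pi_T\varepsilon\|+\|\Pi_{T-1}\varepsilon\|$. The second Borel–Cantelli lemma now yields

$$\sum_t\Pr(h_t\varepsilon_1^2>8P\log t)<\infty. \tag{2.18}$$

A dominatedly varying tail satisfies $\Pr(\varepsilon_1^2>sx)\le Cs^{-r}\Pr(\varepsilon_1^2>x)$ for some $r$ and all $x>0$, $0<s\le1$. For such a tail, (2.18), (2.2) and (2.4) are equivalent. So (i) follows from (ii).

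To prove (ii), assume (2.4). For $J\supseteq I$, Lemma 3 and the Marcinkiewicz–Zygmund strong law give $S(J)=T+O(T^{1-c})$ a.s. Also $S(J)-S(J\cup\{j\})=Z_T^2$. Thus $\mathrm{BIC}(J\cup\{j\})-\mathrm{BIC}(J)$ has the sign of

$$S(J)(1-T^{-1/T})-Z_T^2=\log T-Z_T^2+o(1).$$

If (2.3) fails, take the pair $(J,j)$ given by Lemma 4 and any $\alpha$ with $I=J$. Then BIC prefers $I\cup\{j\}$ to $I$ infinitely often. If (2.3) holds, every addition of a variable to a set containing $I$ eventually increases BIC. So $I$ is preferred to all its proper supersets.

It remains to treat $J\not\supseteq I$. Put $\mu=Ey$ and $\Delta_T(J)=\|\mu^T-\Pi_T(J)\mu\|^2$. Then

$$\begin{aligned}S(J)-S(J\cup I)&\ge\{\Delta_T(J)^{1/2}-\|\Pi_T(J\cup I)\varepsilon\|\}_+^2,\\ S(I)-S(J\cup I)&\le\|\Pi_T(J\cup I)\varepsilon\|^2 .\end{aligned} \tag{2.19}$$

For $i\in I\setminus J$ we have $\Delta_T(J)\ge\alpha_i^2/c_{ii}(T)\ge\alpha_i^2\lambda_T$. By (2.1) and Lemma 3, $\{S(J)-S(I)\}/\log T\to\infty$ a.s. Since $S(I)\sim T$, we get $\mathrm{BIC}(J)>\mathrm{BIC}(I)$ eventually. ∎

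We turn to increasing $P_T$. Here no moment beyond the second is assumed.

**Theorem 2.** Suppose that (2.4) holds and that $\kappa<1/2$ in (2.5). Suppose also that, for every $M$,

$$\min\{\Delta_T(J):J\subseteq[P_T],\ |J|\le M,\ J\not\supseteq I\}/\log T\to\infty, \tag{2.20}$$

a condition which is void if $I=\emptyset$. Then the BIC method is consistent.

*Proof.* Fix $\theta\in(2\kappa,1)$. Since $P_T\log T=o(T)$, (2.10) gives $S(K)\sim T$ uniformly in $K\supseteq I$. Let $k=|J\setminus I|\ge1$. By (2.10), eventually and uniformly in $J$,

$$T\log\frac{S(I)}{S(J)}\le T\,\frac{S(I)-S(J\cup I)}{S(J\cup I)}\le\theta k\log T.$$

Consequently

$$T\{\mathrm{BIC}(J)-\mathrm{BIC}(I)\}\ge\{(1-\theta)k-|I\setminus J|\}\log T.$$

This is positive if $J\supset I$ or if $k>p/(1-\theta)$. All other sets $J\ne I$ have bounded size and do not contain $I$. For them, (2.10), (2.19) and (2.20) give $\{S(J)-S(I)\}/\log T\to\infty$ uniformly. So $I$ is eventually the unique minimizer. ∎

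**Theorem 3.** The $\mathrm{BIC}_2$ method is consistent under the sufficient conditions of either part of Theorem 1. It is also consistent under the conditions of Theorem 2, provided that

$$c_{ii}(T)P_T\log T\to0\quad\text{for } i\in I. \tag{2.21}$$

*Proof.* For fixed $P$, (2.21) follows from (2.1). In all cases Lemma 3 gives $Q:=\|\Pi_T\varepsilon\|^2=O(P_T\log T)$ a.s. Suppose $N_k$ properly contains $I$. Deleting an index outside $I$ increases $S$ by at most $Q$. By (2.19), deleting $i\in I$ increases it by at least $\{|\alpha_i|c_{ii}(T)^{-1/2}-Q^{1/2}\}_+^2$, which eventually exceeds $Q$. By downward induction, $N_p=I$ eventually. We have already shown that $I$ is eventually the unique minimizer of BIC over all subsets. ∎

**Example 1.** For Student errors with $f>2$ degrees of freedom, (2.2) reads $\sum_{t\ge2}(h_t/\log t)^{f/2}<\infty$. Take $P=1$ and $f=5$. For large $k$ put $t_k=\lceil\exp(k^{1/3})\rceil$ and $x_1(t_k)=2^{k/2}$, and let $x_1(t)=0$ at all other times. Then $\log\|x_1^T\|^2$ has order $(\log T)^3$, and $h_{t_k}\to1/2$.

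Conditions (2.1) and (2.3) hold, as do (a), (b), (c) and (e). But the series (2.2) and (2.18) diverge like $\sum k^{-5/6}$, so BIC is inconsistent at $\alpha=0$. Thus condition (d), whose removal was announced in [1, § 3], cannot simply be deleted.

**Example 2.** Take $P=1$, $E\varepsilon_1^4<\infty$, and $\|x_1^T\|^2=\exp\{T^{1/2}(\log T)^{-b}\}$ for large $T$, where $b\ge0$. Then $h_t$ has order $t^{-1/2}(\log t)^{-b}$. Since $\sum a_t^2<\infty$, (2.4) holds. By Theorem 1(ii), BIC is consistent for every $\alpha$ exactly when $b>3/2$.

## § 3. Some Further Discussions

Theorem 1(ii) contains Theorem 1 of [1]. Indeed, (a) and (b) imply (2.1), and also $h_t\le C\sum_ig_{it}$ for large $t$, where $g_{it}=x_i^2(t)/\|x_i^t\|^2$. Comparison with an integral gives $\sum_tg_{it}(\log\|x_i^t\|^2)^{-2}<\infty$, the sum being over large $t$. So (d) with $\rho=4$ gives $\sum h_t^{3/2}<\infty$. This implies (2.3) by Hölder's inequality, and (2.4) as soon as $E|\varepsilon_1|^3<\infty$.

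The hypotheses of Theorem 2 allow severe collinearity. If the eigenvalues of $X_t'X_t$ lie in $[1/\Lambda,\Lambda]$ for $T_0\le t\le T$, the determinant identity before (2.7) gives $G_T\le2+2\log\Lambda$. Suppose, for instance, that the eigenvalues of $X_T'X_T$ lie in $[T^{-C},T^C]$, and that

$$P_T=O(T^{\kappa_0}),\qquad \max_{t\le T}h_{t,T}=O(P_T/T),\qquad 0<\kappa_0<1. \tag{3.1}$$

Then $\kappa\le\kappa_0$ and $a_t=O(t^{\kappa_0-1}\log t)$. Under (2.20), BIC is therefore consistent if

$$\kappa_0<1/2\quad\text{and}\quad E|\varepsilon_1|^q<\infty\ \text{ for some } q>2/(1-\kappa_0). \tag{3.2}$$

For such designs the fourth moment assumed in [1] suffices for every $\kappa_0<1/2$.

Neither exponent in (3.2) can be improved. Let $P_T$ be the largest power of 2 not exceeding $T^{\kappa_0}$. Put $x_1(t)=1$, and for $2^{m-1}<j\le2^m$, $m\ge1$, let $x_j$ be the indicator of $t\equiv j\pmod{2^m}$. By induction, the indicator of every residue class modulo $P_T$ is a combination of the first $P_T$ columns with coefficients $0,\pm1$. Hence the eigenvalues lie in $[T^{-2},T^2]$, and (3.1) holds. Take $\alpha=0$, and consider the statistics $\|\Pi_T(\{j\})\varepsilon\|^2$ for the last $P_T/2$ columns, which have disjoint supports.

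For normal errors these are independent $\chi_1^2$ variables. Their maximum is $(2\kappa_0+o(1))\log T$ in probability, so BIC is inconsistent if $\kappa_0>1/2$. This obstruction is well known (see [5]).

Now take symmetric errors with tail of order $x^{-q}$, where $2<q<2/(1-\kappa_0)$. The supports of these columns contain about $T/2$ observations. For each $\delta>0$, the largest $\varepsilon_t^2$ among them exceeds $T^{2/q-\delta}$ with probability tending to one. Given all the $|\varepsilon_t|$, the sum of the errors over the corresponding support is at least as large in modulus as this error with probability at least $1/2$. Since $\|x_j^T\|^2=O(T^{1-\kappa_0})$, the statistic then exceeds a positive power of $T$ if $\delta$ is small. So BIC is again inconsistent.

Theorem 1 concerns consistency at all $\alpha$ together, and a particular $\alpha$ may need less. It gives no criterion when the tail is not dominatedly varying and (2.4) fails. For increasing $P_T$ our conditions are only sufficient, and we have not treated a growing true model.
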